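# A short proof of the learning curves for in-context learning by linear attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear attention pretrained on linear regression prompts is a standard solvable model of in-context learning. Lu, Letey, Zavatone-Veth, Maiti and Pehlevan found its limiting test errors when the context length and the number of tasks grow linearly with the token dimension $d$, and the number of pretraining samples grows quadratically. Their derivation is partly heuristic. This paper gives a short, complete proof of their formulas, with error at most $d^{-1/2+\varepsilon}$ and almost sure convergence. The proof has two steps. The Gaussian Poincaré inequality and the symmetry between tasks show that all samples have the same leverage. Pairing the normal equations with one explicit vector then gives a linear equation for the test error.

## I. Introduction

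A pretrained Transformer can often solve a new problem from examples placed in its prompt. This ability is called in-context learning (ICL). How many pretraining samples does it require, how long must the prompts be, and how varied the tasks? Lu *et al.* [1] answered these questions for a reduced linear attention module, with explicit formulas for its error on new tasks and on tasks seen in pretraining. The purpose of this paper is to prove those formulas as directly as possible.

### A. Related Work

**The solvable model.** The model of [1] builds on Zhang, Frei and Bartlett [2]. The derivation in [1] borders the sample covariance with the labels and adds a source term. It then finds a matrix equivalent of the extended resolvent and differentiates that equivalent in the source. Five error matrices are left unestimated, and the differentiation is assumed to be valid. Later papers extend the calculation to anisotropic tasks [3] and nonlinear teachers [4], or interpret its solution as a Landau theory [5]. I know of no earlier complete proof.

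**General theorems on ridge regression.** Standard results assume independent whitened coordinates [6], concentration of all quadratic forms [7], or bounded higher moments of all linear forms [8]. Here the samples are independent given the task pool, and under that conditioning these hypotheses fail. A unit linear form aligned with one task has fourth moment of order $d$. The normalized quadratic form given by the span of a small fixed fraction of the tasks fluctuates at order one.

**Ideas used here.** The observation that task symmetry should equalize the leverages, provided they concentrate, is from [1]. The trace identity in Appendices C and F is the classical one of Silverstein and Bai [9]. Treating a resolvent as a Lipschitz function of Gaussian data is as in [10]. Leave-one-out analysis of estimating equations appears in [11], and an elementary use of it for ridge regression in [12]. The choice of test vector imitates the solution of a Stein equation [13]. The form of the resulting identity (8) is familiar from ridge regression with Gaussian data [14].

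### B. Summary of contributions

1. The learning curves of [1] are proved for every ridge parameter $\lambda>0$, together with their ridgeless limits. Tasks may be Gaussian or spherical, and they are assigned to samples at random.
2. The only random matrix estimate needed for the training data is for a scalar, the leverage (Proposition 1). No matrix equivalent of the resolvent is used.
3. The test error is read off from the normal equations (Proposition 2). This removes the extended resolvent, the source term and the differentiation.

No lemma of [1] is used. The outside inputs are the three textbook inequalities stated in Appendix A and the equation defining the Marchenko–Pastur law.

## II. Problem formulation

### A. Pretraining data

A pool of tasks $w_1,\dots,w_k$ is drawn i.i.d. from $\mathcal N(0,I_d)$. A sample with task $w$ consists of tokens $x_i\sim\mathcal N(0,I_d/d)$ and labels $y_i=x_i^\top w+\epsilon_i$ for $i\le \ell+1$, where $\epsilon_i\sim\mathcal N(0,\rho)$. There are $n$ pretraining samples. Sample $\mu$ has task $w_{j_\mu}$, with $j_\mu$ uniform on $\{1,\dots,k\}$. The pool, the task indices, the tokens and the noises are all independent.

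### B. Model pretraining

The reduced linear attention module has a parameter $\Gamma\in\mathbb R^{d\times(d+1)}$. It predicts $y_{\ell+1}$ by $x_{\ell+1}^\top\Gamma u$, where

$$u=\Big(\frac d\ell\sum_{i\le\ell}y_ix_i,\ \frac1\ell\sum_{i\le\ell}y_i^2\Big)\in\mathbb R^{d+1}.$$

Pretraining produces

$$\Gamma^*=\arg\min_\Gamma\ \sum_{\mu=1}^n\big(y^\mu_{\ell+1}-(x^\mu_{\ell+1})^\top\Gamma u_\mu\big)^2+\frac nd\lambda\|\Gamma\|_F^2. \tag{1}$$

### C. Evaluation

The test error is $e(\Gamma)=\mathbb E_{\rm test}(y_{\ell+1}-x_{\ell+1}^\top\Gamma u)^2$, the average over one fresh sample. For $e^{\rm ICL}$, the task of that sample is a new draw from $\mathcal N(0,I_d)$. For the in-distribution generalization error $e^{\rm IDG}$, it is uniform on the pool.

The supplement of [1] replaces the Gaussian task law by the uniform law on the sphere of radius $\sqrt d$. Everything below holds for both laws.

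## III. Theoretical results

### A. Joint asymptotic limit

Fix $\lambda>0$ and $\rho\ge0$. Let $d\to\infty$ while the ratios

$$\alpha=\ell/d,\qquad\kappa=k/d,\qquad\tau=n/d^2$$

stay in a compact subset of $(0,\infty)$.

Write $\langle\cdot\rangle$ for the average over a variable $s\ge0$ having the Marchenko–Pastur law of mean $1$ and ratio $1/\kappa$. For $z>0$, its transform $\mathcal M_\kappa(z)=\langle(s+z)^{-1}\rangle$ is the unique positive root of [15]

$$z\mathcal M+\frac{\kappa\mathcal M}{\kappa+\mathcal M}=1. \tag{2}$$

Put $q=(1+\rho)/\alpha$. Define the effective ridge $\xi>0$ by

$$\xi\mathcal M_\kappa(q+\xi)-\frac{\tau\lambda}{\xi}=1-\tau,\qquad\text{equivalently}\qquad\Big\langle\frac{s+q}{s+q+\xi}\Big\rangle=\tau\Big(1-\frac\lambda\xi\Big). \tag{3}$$

In the second form, the left side decreases from $1$ to $0$ and the right side increases from $-\infty$ to $\tau$. So $\xi$ exists, is unique, and is continuous in the parameters. The same form gives $\lambda<\xi\le\lambda+(1+q)/\tau$. Set

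$$\nu=q+\xi,\qquad m=\mathcal M_\kappa(\nu),\qquad m'=\mathcal M_\kappa'(\nu).$$

### B. Learning curves

**Theorem 1 (Generalization errors).** *Let*

$$e^{\rm IDG}_\lambda=\tau\,\frac{\rho+\nu-\nu^2m-\xi(1-2\nu m-\nu^2m')}{\tau-(1-2\xi m-\xi^2m')}, \tag{4}$$

$$e^{\rm ICL}_\lambda=(1+q)\Big[1-2\nu m-\nu^2m'+\frac{e^{\rm IDG}_\lambda}{\tau}(m+\xi m')\Big]-2(1-\nu m)+1+\rho. \tag{5}$$

*For $\bullet\in\{{\rm ICL},{\rm IDG}\}$, all $\varepsilon,K>0$, and all large $d$,*

$$\mathbb P\big(|e^\bullet(\Gamma^*)-e^\bullet_\lambda|>d^{-1/2+\varepsilon}\big)\le d^{-K}.$$

*In particular, if $\alpha,\kappa,\tau$ converge, the two errors converge almost surely to (4) and (5) at the limiting ratios.*

These are the formulas of [1], where $-e^{\rm IDG}_\lambda/\tau$ is called $c_e$. Their limits as $\lambda\to0^+$ are Results 1 and 2 of that paper.

**Corollary 1 (Ridgeless limits).** *Let $m^*=\mathcal M_\kappa(q)$ and $\mu^*=q\mathcal M_{\kappa/\tau}(q)$, and let $\lambda\to0^+$. If $\tau>1$, then*

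$$\begin{aligned}
e^{\rm IDG}_\lambda&\to\frac{\tau}{\tau-1}\big[\rho+q(1-qm^*)\big],\\
e^{\rm ICL}_\lambda&\to(1+q)\Big[1-2qm^*-q^2\mathcal M'_\kappa(q)+\frac{(\rho+q-q^2m^*)m^*}{\tau-1}\Big]-2(1-qm^*)+1+\rho.
\end{aligned} \tag{6}$$

*If $\tau<1$, put $\xi^*=\frac{(1-\tau)q}{\tau\mu^*}$ and $p^*=\big(1-\kappa(\frac{\kappa\xi^*}{1-\tau}+1)^{-2}\big)^{-1}$. Then*

$$\begin{aligned}
e^{\rm IDG}_\lambda&\to\frac{\tau}{1-\tau}\Big[\frac{\rho+q-2q(1-\tau)(q/\xi^*+1)}{1-p^*(1-\tau)}+\frac{\tau\mu^*(q+\xi^*)^2}{q}\Big],\\
e^{\rm ICL}_\lambda&\to\frac{\tau(1+q)}{1-\tau}\big[1-\tau(1-\mu^*)^2+\mu^*(\rho/q-1)\big]-2\tau(1-\mu^*)+1+\rho.
\end{aligned} \tag{7}$$

### C. The identity behind both curves

Let $\bar\Gamma$ minimize $e^{\rm IDG}(\Gamma)+\xi\|\Gamma\|_F^2/d$. This is the ridge solution for infinitely many samples, with $\xi$ in place of $\lambda$. The proof shows that, for either test distribution,

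$$e(\Gamma^*)\approx e(\bar\Gamma)+\gamma\,e^{\rm IDG}(\Gamma^*). \tag{8}$$

Both $e(\bar\Gamma)$ and the coefficient $\gamma$ are explicit traces that depend only on the pool. For the IDG distribution, (8) is a linear equation whose solution is (4). Substituting that solution into the ICL version gives (5). The full proof is in the Supplementary Information.

## IV. Discussion

Each task occurs in about $d$ of the $d^2$ samples. As a result, moving the pool by a unit vector changes the resolvent by order one in Frobenius norm. The leverage, averaged over the query token, is the pairing of the resolvent with a matrix of Frobenius norm about $d^{-1/2}$. It therefore concentrates over the pool as well as over the samples, even though general quadratic forms of the features do not concentrate given the pool.

As in [1], the ridgeless limit is taken after $d\to\infty$. The estimates are not uniform as $\lambda\to0$, and the rate $d^{-1/2}$ is not claimed to be optimal.

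## References

[1] Y. M. Lu, M. I. Letey, J. A. Zavatone-Veth, A. Maiti and C. Pehlevan, Asymptotic theory of in-context learning by linear attention, *PNAS* **122**, e2502599122 (2025); arXiv:2405.11751.

[2] R. Zhang, S. Frei and P. L. Bartlett, Trained transformers learn linear models in-context, *JMLR* **25** (2024).

[3] M. I. Letey, J. A. Zavatone-Veth, Y. M. Lu and C. Pehlevan, Pretrain–test task alignment governs generalization in in-context learning, arXiv:2509.26551.

[4] M. Letey, A. Rysmakhanov, Y. M. Lu, C. Pehlevan and J. Zavatone-Veth, What can linear attention learn from nonlinear teachers in-context?, arXiv:2610.10761.

[5] D. Kim, S. Choi, H. Jeon and J. H. Han, Landau theory of quenched criticality in linear in-context learning, arXiv:2608.28059.

[6] T. Hastie, A. Montanari, S. Rosset and R. J. Tibshirani, Surprises in high-dimensional ridgeless least squares interpolation, *Ann. Statist.* **50** (2022).

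[7] T. Misiakiewicz and B. Saeed, A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator, arXiv:2403.08938.

[8] E. Young, G. Montúfar and R. Sonthalia, Asymptotic equivalence of resolvent statistics with data-dependent probes, arXiv:2612.49118.

[9] J. W. Silverstein and Z. D. Bai, On the empirical distribution of eigenvalues of a class of large dimensional random matrices, *J. Multivariate Anal.* **54** (1995).

[10] C. Louart, Z. Liao and R. Couillet, A random matrix approach to neural networks, *Ann. Appl. Probab.* **28** (2018).

[11] N. El Karoui, D. Bean, P. J. Bickel, C. Lim and B. Yu, On robust regression with high-dimensional predictors, *PNAS* **110** (2013).

[12] J. Mourtada and L. Rosasco, An elementary analysis of ridge regression with random design, arXiv:2203.08564.

[13] C. Stein, A bound for the error in the normal approximation to the distribution of a sum of dependent random variables, *Proc. Sixth Berkeley Symp.*, vol. II (1972).

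[14] A. Atanasov, J. A. Zavatone-Veth and C. Pehlevan, Risk and cross validation in ridge regression with correlated samples, arXiv:2408.04607.

[15] Z. D. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. (Springer, 2010), Chapter 3.

[16] L. Erdős, A. Knowles, H.-T. Yau and J. Yin, The local semicircle law for a general class of random matrices, *Electron. J. Probab.* **18** (2013).

[17] G. Pisier, Probabilistic methods in the geometry of Banach spaces, *Lecture Notes in Math.* **1206** (1986).

[18] D. L. Burkholder, Distribution function inequalities for martingales, *Ann. Probab.* **1** (1973).

[19] K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, *Handbook of the Geometry of Banach Spaces*, vol. I (2001).

---

# SUPPLEMENTARY INFORMATION

## Appendix A: Notation and Standard Inequalities

*Matrices.* The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\operatorname{vec}$ stacks rows. For a $(d+1)\times(d+1)$ matrix $M$, boldface denotes $\mathbf M=I_d\otimes M$. Low-rank changes are controlled by

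$$|\operatorname{tr}(PQ)|\le\operatorname{rank}(Q)\,\|P\|\,\|Q\|. \tag{A1}$$

*Stochastic order.* The following is a moment version of stochastic domination [16]. For a random scalar, vector or matrix $X$ and a deterministic $\delta>0$, write $X\prec\delta$ if

$$(\mathbb E\|X\|^p)^{1/p}\le d^\varepsilon\delta\qquad\text{for all } p\ge1,\ \varepsilon>0,\ d\ge d_0(p,\varepsilon),$$

uniformly in any indices. Write $X\approx Y$ if $X-Y\prec d^{-1/2}$.

By the inequalities of Minkowski, Hölder and Jensen, such bounds can be added, multiplied and passed through conditional expectations. They also hold for a maximum over polynomially many indices, since $p$ is arbitrary.

*Three inequalities.* Below, $p\ge2$ and $C_p$ depends only on $p$.

- **Poincaré [17].** If $Z$ is a standard Gaussian vector and $f$ is in the Gaussian Sobolev space $W^{1,p}$, then $\mathbb E|f(Z)-\mathbb Ef(Z)|^p\le C_p\,\mathbb E\|\nabla f(Z)\|^p$. Hence $\nabla_Zf\prec\delta$ implies $f-\mathbb E_Zf\prec\delta$, even when $f$ also depends on variables independent of $Z$.
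- **Burkholder [18].** Martingale differences $V_\mu$ for a filtration $(\mathcal F_\mu)$ satisfy
$$\mathbb E\Big|\sum_\mu V_\mu\Big|^p\le C_p\,\mathbb E\Big(\sum_\mu\mathbb E[V_\mu^2\mid\mathcal F_{\mu-1}]\Big)^{p/2}+C_p\,\mathbb E\max_\mu|V_\mu|^p.$$
- **Gaussian norms [19].** The norm of an $N_1\times N_2$ standard Gaussian matrix exceeds $\sqrt{N_1}+\sqrt{N_2}+t$ with probability at most $e^{-t^2/2}$.

*Rescaling.* For each sample put $y=y_{\ell+1}$, $g=\sqrt d\,x_{\ell+1}\sim\mathcal N(0,I_d)$ and $\phi=g\otimes u$. With $\theta=\operatorname{vec}(\Gamma)/\sqrt d$, the prediction is $\theta^\top\phi$, and (1) becomes

$$\theta^*=\arg\min_\theta\ \frac1n\sum_\mu(y_\mu-\theta^\top\phi_\mu)^2+\lambda\|\theta\|^2. \tag{A2}$$

Errors are now written as functions of $\theta$. The operator $\mathbb E_\mu$ averages over sample $\mu$, including its task index. The operator $\mathbb E_{\rm data}$ averages over all $n$ samples. Both keep the pool fixed.

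## Appendix B: Moments and Population Traces

For one sample, let $X=[x_1,\dots,x_\ell]$ and $Y=X^\top w+\epsilon\in\mathbb R^\ell$, so that $u=(XY/\alpha,\ \|Y\|^2/\ell)$. Let $R=\frac1k\sum_jw_jw_j^\top$. The Gaussian norm bound and elementary Gaussian moments give

$$X,\ R,\ y\prec1,\qquad w,\ Y,\ g,\ u\prec\sqrt d,\qquad\phi\prec d,\qquad \|w\|^2/d\approx1. \tag{B1}$$

For either test distribution, define

$$R_{\rm test}=\mathbb E_{\rm test}ww^\top,\qquad A=\mathbb E_{\rm test}wu^\top,\qquad B=\mathbb E_{\rm test}uu^\top,\qquad b=\operatorname{vec}(A)/\sqrt d.$$

Thus $R_{\rm test}=I$ for ICL and $R_{\rm test}=R$ for IDG. Since $g$ is independent of $(w,u)$, we have $\mathbb E_{\rm test}\,y\phi=b$ and $\mathbb E_{\rm test}\,\phi\phi^\top=\mathbf B$. Therefore

$$e(\theta)=\rho+\tfrac1d\operatorname{tr}R_{\rm test}-2b^\top\theta+\theta^\top\mathbf B\theta. \tag{B2}$$

For IDG, which is also the training distribution, denote $A,B,b$ by $A_{\rm tr},E,a$. Put

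$$F=(E+\xi)^{-1},\qquad\bar\theta=\mathbf Fa,\qquad\gamma=\frac dn\operatorname{tr}(FEFB).$$

**Lemma 1 (Population traces).** *The quantities $A,B,b,F,\bar\theta$ are all $\prec1$. Let $s_{\rm test}=1$ for ICL and $s_{\rm test}=s$ for IDG. Then*

$$\frac dn\operatorname{tr}(FE)\approx1-\frac\lambda\xi,\qquad
\gamma\approx\frac1\tau\Big\langle\frac{(s+q)(s_{\rm test}+q)}{(s+\nu)^2}\Big\rangle,\qquad
e(\bar\theta)\approx\rho+\Big\langle\frac{\nu^2s_{\rm test}+qs^2}{(s+\nu)^2}\Big\rangle. \tag{B3}$$

*Proof.* Let $\hat w=XY/\alpha$. Wick's formula gives

$$\mathbb E[\hat w\mid w]=w,\qquad\mathbb E[\hat w\hat w^\top\mid w]=\Big(1+\frac1\ell\Big)ww^\top+\frac{\rho+\|w\|^2/d}{\alpha}\,I.$$

So the leading $d\times d$ block of $A$ is $R_{\rm test}$, and that of $B$ is $\approx R_{\rm test}+q$. The last diagonal entry of $B$ is $\prec1$ by (B1). Since $B\succeq0$, it follows that $B\prec1$. Cauchy–Schwarz gives $\|A\|^2\le\|R_{\rm test}\|\|B\|$. Together with $\|b\|\le\|A\|$ and $\|F\|\le1/\xi$, this proves the norm bounds.

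Pad $d\times d$ matrices with zeros where needed. Up to terms of rank at most two and norm $\prec1$,

$$A\approx R_{\rm test},\qquad B\approx R_{\rm test}+q,\qquad F\approx(R+\nu)^{-1}.$$

The statement for $F$ holds because, by the Schur complement formula, $F$ differs by a rank-one matrix from the inverse of the leading block of $E+\xi$. By (A1), these substitutions change $\frac1d\operatorname{tr}$ of any fixed product by $\prec d^{-1/2}$.

Make them in $\frac dn\operatorname{tr}(FE)$, in $\gamma$, and in

$$e(\bar\theta)=\rho+\tfrac1d\operatorname{tr}\big(R_{\rm test}-2AFA_{\rm tr}^\top+A_{\rm tr}FBFA_{\rm tr}^\top\big).$$

Each trace becomes $\frac1d\operatorname{tr}f(R)$, where $f(s)$ is, respectively,

$$\frac{s+q}{\tau(s+\nu)},\qquad\frac{(s+q)(s_{\rm test}+q)}{\tau(s+\nu)^2},\qquad\frac{\nu^2s_{\rm test}+qs^2}{(s+\nu)^2}.$$

These are linear combinations of $1$, $(s+\nu)^{-1}$ and $(s+\nu)^{-2}$. For such $f$, the Marchenko–Pastur law gives $\frac1d\operatorname{tr}f(R)\approx\langle f\rangle$; a proof with this rate is in Appendix F. Finally, the first average equals $1-\lambda/\xi$ by (3). ∎

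## Appendix C: All Samples Have the Same Leverage

Let $G=(\frac1n\sum_\mu\phi_\mu\phi_\mu^\top+\lambda)^{-1}$, and let $G_\mu$ be the same matrix with term $\mu$ omitted. Both have norm at most $1/\lambda$. Define the weighted leave-one-out leverage

$$h_\mu(M)=\frac1n\phi_\mu^\top\mathbf MG_\mu\phi_\mu.$$

Throughout this appendix, $M$ is a fixed product of factors $E,B,F$, with $M=I$ allowed. Thus $M\prec1$, and $M$ is a symmetric function of the tasks $w_1,\dots,w_k$.

Fix $\mu$, and let $n_j$ count the samples other than $\mu$ that use task $j$. These counts are binomial with mean of order $d$, so

$$n_j\prec d,\qquad n_j-n_1\prec\sqrt d. \tag{C1}$$

Given the task indices, everything is a function of one standard Gaussian vector $Z=(\omega_1,\dots,\omega_k,\zeta_1,\dots,\zeta_n)$. Here $\zeta_i$ holds the standardized tokens and noises of sample $i$, and $w_j=\omega_j$. For spherical tasks take $w_j=\sqrt d\,\omega_j/\|\omega_j\|$. This map lies in $W^{1,p}$ for $p<d$, and its derivative has norm $\sqrt d/\|\omega_j\|\prec1$.

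A dot denotes the derivative along a unit vector $\dot Z$. Bounds on dotted quantities refer to the supremum over $\dot Z$.

**Lemma 2 (Derivatives).** *$\dot u_\mu\prec1$, $\ \|\dot G_\mu\|_F\prec1$, and $\dot M\prec d^{-1/2}$.*

*Proof.* For a sample with task $j$ and Gaussian variables $\zeta$, we have $\|\dot X\|\le\|\dot\zeta\|/\sqrt d$ and

$$\dot Y=\dot X^\top w+X^\top\dot w+\dot\epsilon,\qquad\dot u=\Big(\frac{\dot XY+X\dot Y}\alpha,\ \frac{2Y^\top\dot Y}\ell\Big),\qquad\dot\phi=\dot g\otimes u+g\otimes\dot u.$$

By (B1), there is an $L\prec1$, depending only on $(\omega_j,\zeta)$, such that

$$\|\dot u\|^2+\|\dot\phi\|^2/d\le L\,(\|\dot\omega_j\|^2+\|\dot\zeta\|^2). \tag{C2}$$

This gives the first bound.

Write $G_\mu=(\Phi\Phi^\top+\lambda)^{-1}$, where $\Phi$ has columns $\phi_i/\sqrt n$ for $i\ne\mu$. Summing (C2) over these samples gives

$$\|\dot\Phi\|_F^2\le\frac dn\,(\max_i L_i)\,(\max_jn_j+1)\prec1.$$

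Now $\dot G_\mu=-G_\mu(\dot\Phi\Phi^\top+\Phi\dot\Phi^\top)G_\mu$ and $\|G_\mu\Phi\|\le\lambda^{-1/2}$, which gives the second bound.

Finally, differentiate $E=\mathbb E_{\rm test}uu^\top$, where the test sample is IDG and only its task moves. By Cauchy–Schwarz and (C2),

$$\|\dot E\|^2\le4\|E\|\,\mathbb E_{\rm test}\|\dot u\|^2\le\frac{4\|E\|}k\sum_j\|\dot\omega_j\|^2\,\mathbb E_\zeta L(\omega_j,\zeta)\prec\frac1d.$$

The matrix $B$ is either $E$ or constant, and $\dot F=-F\dot EF$. The product rule gives the third bound. ∎

**Proposition 1 (Leverages).** *Uniformly in $\mu$,*

$$h_\mu(M)\approx\frac\xi\lambda\cdot\frac dn\operatorname{tr}(FEM).$$

*In particular, $1+h_\mu(I)\approx\xi/\lambda$ and $h_\mu(FB)\approx\gamma\,\xi/\lambda$.*

*Proof.* **Step 1: concentration.** The gradient of $h_\mu(M)$ in the query $g_\mu$ has norm at most $2\|M\|\|u_\mu\|^2\|g_\mu\|/(n\lambda)\prec d^{-1/2}$. By Poincaré, $h_\mu(M)$ is close to its average over $g_\mu$:

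$$h_\mu(M)\approx T:=\frac1n\operatorname{tr}(NG_\mu),\qquad N=I_d\otimes u_\mu u_\mu^\top M.$$

We have $\|N\|_F\prec d^{3/2}$. By Lemma 2, $\dot N$ has norm $\prec\sqrt d$, and its rank is at most $3d$. Hence

$$|\dot T|\le\frac{3d\,\|\dot N\|}{n\lambda}+\frac{\|N\|_F\|\dot G_\mu\|_F}{n}\prec d^{-1/2}.$$

Poincaré in all of $Z$, including the pool, gives $T\approx c_{j_\mu}$. Here $c_j$ is the value of $\mathbb E_ZT$ when $j_\mu=j$. It depends only on the task indices of the other samples.

**Step 2: symmetry.** If $n_j=n_1$, exchanging the tasks $1$ and $j$ together with their samples shows that $c_j=c_1$. In general, first delete $|n_j-n_1|$ samples of the more frequent of these two tasks from $G_\mu$. The two means then agree by the same exchange. By (A1), the deletion changes $T$ by at most

$$\frac{|n_j-n_1|\,\|u_\mu\|^2\|M\|}{n\lambda}.$$

Taking $\mathbb E_Z$ and using (C1) gives $\max_j|c_j-c_1|\prec d^{-1/2}$.

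So $h_\mu(M)\approx c_1$. Since $c_1$ does not depend on sample $\mu$, also $\mathbb E_\mu h_\mu(M)\approx c_1$. Put $t(M)=\frac1n\operatorname{tr}(\mathbf MG)$, which is $\prec1$. As $G-G_\mu$ has rank one,

$$h_\mu(M)\approx\mathbb E_\mu h_\mu(M)=\frac1n\operatorname{tr}(\mathbf E\mathbf MG_\mu)\approx t(EM). \tag{C3}$$

**Step 3: the common value.** The Sherman–Morrison formula gives $G\phi_\mu=G_\mu\phi_\mu/(1+h_\mu(I))$. Multiply the identity $I=\lambda G+\frac1n\sum_\mu G\phi_\mu\phi_\mu^\top$ by $\mathbf M/n$ and take traces. By (C3),

$$\frac dn\operatorname{tr}M=\lambda t(M)+\frac1n\sum_\mu\frac{h_\mu(M)}{1+h_\mu(I)}\approx\lambda t(M)+\frac{t(EM)}{1+t(E)},$$

since all denominators are at least $1$. Let $\hat\xi=\lambda(1+t(E))$. Multiply by $\hat\xi/\lambda$, replace $M$ by $FEM$, and use $EF=I-\xi F$:

$$t(EM)+(\hat\xi-\xi)\,t(FEM)\approx\frac{\hat\xi}\lambda\cdot\frac dn\operatorname{tr}(FEM). \tag{C4}$$

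Take $M=I$. Since $t(E)=\hat\xi/\lambda-1$, the first relation in (B3) turns (C4) into

$$(\hat\xi-\xi)\big(1/\xi+t(FE)\big)\approx0.$$

Both $FE$ and $G$ are positive semidefinite, so $t(FE)\ge0$. Hence $\hat\xi\approx\xi$, and (C3) and (C4) give the claim. ∎

## Appendix D: The Test Error from the Normal Equations

Let $\theta_\mu$ minimize (A2) with term $\mu$ omitted. Comparing the objective with its value at $\theta=0$ gives $\theta^*,\theta_\mu\prec1$. Define the residuals $r_\mu=y_\mu-\phi_\mu^\top\theta^*$ and $\tilde r_\mu=y_\mu-\phi_\mu^\top\theta_\mu$. Then

$$\lambda\theta^*=\frac1n\sum_\mu r_\mu\phi_\mu,\qquad\theta^*-\theta_\mu=\frac{r_\mu}nG_\mu\phi_\mu,\qquad r_\mu=\frac{\tilde r_\mu}{1+h_\mu(I)}. \tag{D1}$$

The first identity is the normal equation for $\theta^*$. Subtracting the one for $\theta_\mu$ gives the second. Pairing the second with $\phi_\mu$ gives the third.

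One moment bound is needed. Let $v\prec1$ be a vector that does not depend on sample $\mu$, and put $Q_v=\tilde r_\mu^2+(v^\top\phi_\mu)^2$. Given $v$ and $u_\mu$, the variable $v^\top\phi_\mu$ is a centered Gaussian of variance at most $\|v\|^2\|u_\mu\|^2$. The same holds with $\theta_\mu$ in place of $v$. Therefore

$$Q_v\prec d,\qquad\mathbb E_\mu Q_v=e^{\rm IDG}(\theta_\mu)+v^\top\mathbf Ev\prec1. \tag{D2}$$

In particular $|r_\mu|\le|\tilde r_\mu|\prec\sqrt d$, so (D1) gives $\theta^*\approx\theta_\mu$. Moreover, for any random scalar $U$,

$$U\prec\delta\quad\Longrightarrow\quad\mathbb E_\mu\big[Q_v|U|\big]\prec\delta. \tag{D3}$$

Indeed, for every $\varepsilon>0$ we have $|U|\le d^\varepsilon\delta+|U|\,(|U|/(d^\varepsilon\delta))^{1/\varepsilon}$, and the last term is $\prec\delta/d$. Use $\mathbb E_\mu Q_v\prec1$ on the first term and $Q_v\prec d$ on the second.

**Proposition 2 (Error identity).** *For either test distribution,*

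$$e(\theta^*)\approx e(\bar\theta)+\gamma\,e^{\rm IDG}(\theta^*).$$

*Proof.* **Step 1: the identity in mean.** Define the test vector

$$\psi(\theta)=\mathbf F\big(\mathbf B(\theta+\bar\theta)-2b\big).$$

Since $(\mathbf E+\xi)\theta-a=\mathbf F^{-1}(\theta-\bar\theta)$, formula (B2) gives the exact identity

$$e(\theta)-e(\bar\theta)=\big((\mathbf E+\xi)\theta-a\big)^\top\psi(\theta). \tag{D4}$$

Pair the normal equation with $\frac\xi\lambda\psi(\theta^*)$. By (D1), $\phi_\mu^\top\psi(\theta^*)=\phi_\mu^\top\psi(\theta_\mu)+r_\mu h_\mu(FB)$, so

$$\xi\,\theta^{*\top}\psi(\theta^*)=\frac1n\sum_\mu\Big[\frac{\xi/\lambda}{1+h_\mu(I)}\,\tilde r_\mu\phi_\mu^\top\psi(\theta_\mu)+\frac{(\xi/\lambda)\,h_\mu(FB)}{(1+h_\mu(I))^2}\,\tilde r_\mu^2\Big]. \tag{D5}$$

By Proposition 1, the two fractions in the bracket are $\approx1$ and $\approx\gamma$. The factors they multiply are bounded by $Q_v$ with $v=\psi(\theta_\mu)$. So (D3) allows the fractions to be replaced by $1$ and $\gamma$ under $\mathbb E_\mu$.

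We have $\mathbb E_\mu\tilde r_\mu\phi_\mu=a-\mathbf E\theta_\mu$ and $\mathbb E_\mu\tilde r_\mu^2=e^{\rm IDG}(\theta_\mu)$. Hence $\mathbb E_\mu$ of the $\mu$th bracket is

$$\approx(a-\mathbf E\theta_\mu)^\top\psi(\theta_\mu)+\gamma\,e^{\rm IDG}(\theta_\mu)\approx(a-\mathbf E\theta^*)^\top\psi(\theta^*)+\gamma\,e^{\rm IDG}(\theta^*).$$

Apply $\mathbb E_{\rm data}$ to (D5) and use (D4):

$$\mathbb E_{\rm data}\,e(\theta^*)\approx e(\bar\theta)+\gamma\,\mathbb E_{\rm data}\,e^{\rm IDG}(\theta^*). \tag{D6}$$

**Step 2: removing the mean.** Let $D_\mu=e(\theta^*)-e(\theta_\mu)$ and $v=G_\mu(\mathbf B\theta_\mu-b)$. By (B2) and (D1),

$$|D_\mu|=\Big|\frac{2r_\mu}n\,v^\top\phi_\mu+\frac{r_\mu^2}{n^2}\,\phi_\mu^\top G_\mu\mathbf BG_\mu\phi_\mu\Big|\le\frac{Q_v}n\Big(1+\frac{\|B\|\|\phi_\mu\|^2}{n\lambda^2}\Big).$$

The last factor is $\prec1$. So (D2) gives $D_\mu\prec d/n$, and (D3) gives $\mathbb E_\mu D_\mu^2\prec d/n^2$.

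Let $\mathcal F_\mu$ be generated by the pool and the first $\mu$ samples. Since $e(\theta_\mu)$ does not depend on sample $\mu$,

$$e(\theta^*)-\mathbb E_{\rm data}\,e(\theta^*)=\sum_\mu V_\mu,\qquad V_\mu=\mathbb E[D_\mu\mid\mathcal F_\mu]-\mathbb E[D_\mu\mid\mathcal F_{\mu-1}].$$

Here $V_\mu\prec d/n$ and $\mathbb E[V_\mu^2\mid\mathcal F_{\mu-1}]\le\mathbb E[\mathbb E_\mu D_\mu^2\mid\mathcal F_{\mu-1}]\prec d/n^2$. Burkholder's inequality gives $\sum_\mu V_\mu\prec\sqrt{d/n}+d/n$, which is of order $d^{-1/2}$. This holds for both test distributions, so both expectations can be dropped from (D6). ∎

## Appendix E: Limits of the Generalization Errors

### 1. Proof of Theorem 1

Write $P=s/(s+\nu)$. Since $m=\langle(s+\nu)^{-1}\rangle$ and $m'=-\langle(s+\nu)^{-2}\rangle$,

$$\langle P\rangle=1-\nu m,\qquad\langle P^2\rangle=1-2\nu m-\nu^2m',$$

$$\Big\langle\frac{s+q}{(s+\nu)^2}\Big\rangle=m+\xi m',\qquad\Big\langle\frac{(s+q)^2}{(s+\nu)^2}\Big\rangle=1-2\xi m-\xi^2m'. \tag{E1}$$

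For IDG, note that $(\nu^2s+qs^2)/(s+\nu)^2=\nu P-\xi P^2$ and $e^{\rm IDG}(\theta^*)\prec1$. Proposition 2 and Lemma 1 therefore give

$$\Big(1-\frac1\tau\Big\langle\frac{(s+q)^2}{(s+\nu)^2}\Big\rangle\Big)\,e^{\rm IDG}(\theta^*)\approx\rho+\nu\langle P\rangle-\xi\langle P^2\rangle.$$

Because $0\le(s+q)/(s+\nu)\le1$, equation (3) shows that the factor on the left is at least $\lambda/\xi$. This is bounded away from zero, and dividing gives $e^{\rm IDG}(\theta^*)\approx e^{\rm IDG}_\lambda$.

For ICL, the same two results give

$$e^{\rm ICL}(\theta^*)\approx\rho+\big\langle(1-P)^2+qP^2\big\rangle+\frac{1+q}\tau(m+\xi m')\,e^{\rm IDG}_\lambda=e^{\rm ICL}_\lambda.$$

Markov's inequality with a large moment gives the probability bound. Almost sure convergence follows from the Borel–Cantelli lemma and the continuity of (4) and (5) in $\alpha,\kappa,\tau$. ∎

### 2. Proof of Corollary 1

If $\tau>1$, then (3) gives $\xi\le\tau\lambda/(\tau-1)\to0$. Setting $\xi=0$ and $\nu=q$ in (4) and (5) gives (6).

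Let $\tau<1$. The function $\xi\mathcal M_\kappa(q+\xi)=\langle\xi/(s+q+\xi)\rangle$ increases continuously from $0$ to $1$, so it equals $1-\tau$ at a unique $\xi_0>0$. By (3), $\xi>\xi_0$. Hence $\lambda/\xi\to0$ and $\xi\to\xi_0$. From now on evaluate all quantities at $\xi=\xi_0$, where $\xi m=1-\tau$.

Equation (2) becomes $qm+\kappa m/(\kappa+m)=\tau$. After division by $\tau$, this says that $m/\tau=\mathcal M_{\kappa/\tau}(q)$. Therefore

$$m=\frac{\tau\mu^*}q,\qquad\xi=\xi^*,\qquad\sigma:=\nu m=(1-\tau)\Big(\frac q{\xi^*}+1\Big)=1-\tau(1-\mu^*).$$

Differentiating (2) gives $-m'=m^2/\big(1-\kappa m^2/(\kappa+m)^2\big)=p^*m^2$. Put $\Delta=1-p^*(1-\tau)$. Then $m+\xi m'=m\Delta$, so $\Delta>0$ by (E1).

The denominator in (4) equals $(1-\tau)\Delta$, and the numerator equals $\rho+q-2q\sigma+\nu^2m\Delta$. This gives the first line of (7).

The square bracket in (5) equals

$$\begin{aligned}
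1-2\sigma+p^*\sigma^2+\frac{m(\rho+q-2q\sigma)+\sigma^2\Delta}{1-\tau}
&=\frac{1-\tau-\sigma^2+\tau\mu^*(1+\rho/q)}{1-\tau}\\
&=\frac{\tau}{1-\tau}\big[1-\tau(1-\mu^*)^2+\mu^*(\rho/q-1)\big].
\end{aligned}$$

Together with $1-\nu m=\tau(1-\mu^*)$, this gives the second line of (7). ∎

## Appendix F: The Wishart Traces

For completeness, here is the classical estimate used in Lemma 1. Let $m_d(z)=\frac1d\operatorname{tr}(R+z)^{-1}$. The claim is that $m_d\approx m$ and $m_d'\approx m'$ at $z=\nu$.

Put $\beta_j(z)=\frac1kw_j^\top(R-\frac1kw_jw_j^\top+z)^{-1}w_j\ge0$. The Sherman–Morrison formula gives an exact identity, which can be differentiated in $z$:

$$zm_d+\frac1d\sum_j\frac{\beta_j}{1+\beta_j}=1,\qquad m_d+zm_d'+\frac1d\sum_j\frac{\beta_j'}{(1+\beta_j)^2}=0.$$

At $z=\nu$, the gradients of $\beta_j$ and $\beta_j'$ in $\omega_j$ are $\prec d^{-1/2}$. Poincaré and (A1) then give $\beta_j\approx m_d/\kappa$ and $\beta_j'\approx m_d'/\kappa$. With $\Psi(x)=\nu x+\kappa x/(\kappa+x)$, the two identities become

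$$\Psi(m_d)\approx1,\qquad m_d+m_d'\,\Psi'(m_d)\approx0.$$

By (2), the pair $(m,m')$ satisfies both relations exactly. On $[0,\infty)$ the function $\Psi'$ is Lipschitz and at least $\nu$. So the first relation gives $m_d\approx m$, and the second then gives $m_d'\approx m'$. ∎
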